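# Source Anonymity under Collusion in Random Walk Decentralized Learning: An Exact Profile for Random Regular Graphs and an Area Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random walk learning protocol of Egger, Lage, Bitar and Wachter-Zeh, a user encrypts its update for a random destination, and relays forward the ciphertext unchanged. We study the conditional entropy of the source when a fraction $\beta$ of the $N$ users share their routing logs with the destination. Destinations may be chosen by any rule that depends on neither the route nor the coalition. On a random $c$-regular graph with fixed $c\ge3$, if $\frac{c}{c-1}\beta\log_{c-1}N\to\mu$, the largest entropy that a rule can guarantee is $(e^{-\mu}+o(1))\log N$, and uniform destinations attain it. For fixed $\beta$, at most $\log(1/\beta)+O(1)$ remains. We then optimize the topology. Consider regular graphs of bounded degree with hitting times $O(N)$, and rules that give each source–destination pair probability $O(N^{-2})$. In this class, a non-increasing anonymity profile $f(\beta)$ is attainable up to constants if and only if $\int_0^1f<\infty$. The converse is an area theorem, and the construction is 6-regular.

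## I. Introduction

Decentralized learning lets users train a common model without pooling their data. In random walk (RW) algorithms, one copy of the model travels through the communication graph and is updated along the way. Communication is cheap, but a user who sees two successive versions of the model learns about the data behind the update. Differential privacy limits this leakage at a cost in accuracy [2].

Egger, Lage, Bitar and Wachter-Zeh [1] proposed hiding the author of an update instead. The updating node encrypts the model for a randomly drawn destination, and the RW carries the ciphertext until it hits that destination. For random regular graphs (RRGs), and under approximations of the hitting and return time distributions, they design destination distributions against one curious destination that remembers the last visit of the RW.

Colluding relays are the standard threat in anonymous communication, as in Crowds [3], and the entropy of the source is a standard measure [4], [5]. The role of the topology has been studied for mix networks [6] and for Dandelion [7]. Guerraoui et al. [8] bound the source privacy of gossip protocols, including RWs, against curious nodes on expanders. Goenka et al. [9] locate the start of a RW from its trace. In these works the trajectory begins at the source. In the protocol of [1] it passes through the source, so relays see the RW both before and after the update. By comparing ciphertexts, they find the two consecutive sightings between which the update was made. To our knowledge, the resulting limits on anonymity have not been determined.

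This paper shows how far a better destination distribution or a better topology can resist such a coalition.

*(i)* On RRGs, anonymity is lost at coalition size $N/\log N$. We find the exact limiting entropy at this scale, optimized over all destination rules that are independent of the route and the coalition (Theorem 1). Against a fixed fraction $\beta$, no such rule keeps more than $\log(1/\beta)+O(1)$ (Theorem 2).

*(ii)* On regular graphs of bounded degree with hitting times $O(N)$, and for rules that spread their choices over all pairs of nodes, the integral of the anonymity over $\beta$ is bounded by a constant (Theorem 3).

*(iii)* Up to constants, this is the only obstruction in that class (Theorem 4). For example, there are 6-regular graphs on which uniform destinations give anonymity of order at least $1/(\beta\log^2(1/\beta))$ for all small fixed $\beta$ at once. The time per update remains $O(N)$.

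The main difficulty is that the path leading into the source is not a RW, and its law depends on the destination rule. We compare it with a RW in Section III. For RRGs we then use the lifting and non-backtracking estimates from the study of cutoff [11], [12]. A related transition in the shape of closed RW bridges appears in [10]. Theorem 3 adapts the area theorem for erasure channels [13] (see also [14]) to the erasure of nodes. Our construction runs expanders of different sizes at different speeds. Expanders at many scales were used in a similar spirit to prescribe the entropy growth of RWs on groups [15].

## II. Model and Anonymity Notion

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected $c$-regular graph on $N$ nodes, with $c\ge3$. Let $P$ be the transition matrix of the simple RW, and let $\rho$ be its operator norm on vectors with zero sum. Logarithms are natural unless a base is shown.

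Under $\mathbf P_s$, the two halves of a path $(X_t)_{t\in\mathbb Z}$ are independent RWs from $X_0=s$. Under $\mathbf P_\pi$, the node $s$ is uniform, so the path is stationary. We write $X_{[a,b]}$ for a segment of the path and also for its set of nodes. Let $\tau_s\triangleq\min\{t\ge0:X_t=s\}$ and
$$K\triangleq\frac1N\max_{x,s}\mathbf E_x\tau_s .$$

A *destination rule* is the law of the sequence $(S_g)_{g\in\mathbb Z}$ of updating nodes, where $S_{g+1}\ne S_g$. Given this sequence, *leg* $g$ is a RW from $S_g$ stopped on hitting $S_{g+1}$, and the legs are independent. Their concatenation is the route $(X_t)$. Update $g$ takes place at time $T_g$, with $T_0=0$. We write $\Pr$ and $\mathbb E$ for this experiment. By the strong Markov property, given $(S_g)$, the route from any time $T_g$ onward is a RW from $S_g$, independent of the earlier legs. The mean time per update is at most $KN$.

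This covers the node-dependent and time-varying distributions allowed in [1]. The *uniform rule* is the stationary Markov chain in which $S_{g+1}$ is uniform on $\mathcal V\setminus\{S_g\}$. A rule is *$D$-spread* if
$$\Pr(S_{-1}=i,\,S_0=s)\le D/N^2\qquad\text{for all } i,s.$$
The uniform rule is $2$-spread.

We study the source $S_0$ of the update received by $S_1$. Each leg carries its own ciphertext. We treat ciphertexts as opaque labels that can only be tested for equality, which idealizes key-private encryption [16]. As in [1], inference from the content of the model is not considered.

At each visit, a node logs the time relative to $T_1$, the incoming and outgoing edges and ciphertexts, and the destination it picks if it performs an update. For a coalition $\mathcal C\subseteq\mathcal V$, the *view* $Y$ consists of $S_1$ and the complete logs, past and future, of $\mathcal C\cup\{S_1\}$.

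**Definition 1.** Let $\imath$ be the value of $-\log\Pr(S_0=s\mid Y)$ at $s=S_0$. The anonymity against $\mathcal C$ is $\alpha(\mathcal C)\triangleq\mathbb E\,\imath=H(S_0\mid Y)$. Further,
$$\alpha_{\min}(\beta)\triangleq\min_{|\mathcal C|\le\beta N}\alpha(\mathcal C),\qquad \bar\alpha(\beta)\triangleq\mathbb E\,\alpha(\mathcal C_\beta),$$
where $\mathcal C_\beta$ contains each node with probability $\beta$, independently of the other nodes and of the protocol.

The notion in [1] uses likelihoods in a window around an estimated hitting time. Definition 1 uses the true posterior. Both $\alpha_{\min}$ and $\bar\alpha$ are non-increasing, and
$$\alpha_{\min}(\beta)\,\Pr(|\mathcal C_{\beta'}|\le\beta N)\le\bar\alpha(\beta'). \tag{1}$$

Our upper bounds use only a small part of the view. Let
$$A\triangleq\min\{t\ge0:X_{-t}\in\mathcal C\},\qquad B\triangleq\min\{t\ge0:X_t\in\mathcal C\},$$
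which are almost surely finite if $\mathcal C\neq\emptyset$. The view determines the triple
$$\sigma\triangleq(X_{-A},\,X_B,\,A+B).$$
Indeed, if $S_0\in\mathcal C$, its log shows the creation of the ciphertext that $S_1$ decrypts at time $T_1$. Otherwise, consider the first logged appearance of that ciphertext. The last visit to $\mathcal C$ before it is at time $-A$, and the next visit to $\mathcal C$ is at time $B$. Hence $\alpha(\mathcal C)\le H(S_0\mid\sigma)$.

## III. Optimal Source Anonymity on RRGs

We first relate the route near an update to an ordinary RW, and then specialize to RRGs. All proofs are in the Appendix.

### A. On the Route around an Update

**Lemma 1.** *Let $a\ge1$ and $b\ge0$, and let $\omega=(\omega_{-a},\dots,\omega_b)$ be a path. For a $D$-spread rule, $\Pr(T_{-1}>-a)\le Da/N$ and*
$$\Pr(T_{-1}\le-a,\ X_{[-a,b]}=\omega)\le DK\,\mathbf 1\{\omega_0\notin\omega_{[-a,-1]}\}\,\mathbf P_\pi(X_{[-a,b]}=\omega).$$
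*For the uniform rule, the display is an equality if $DK$ is replaced by $\mathbf E_{\omega_{-a}}\tau_{\omega_0}/(N-1)$.*

The next lemma handles the complete logs. If the coalition misses a window around the update, then finding the source is essentially as hard as guessing an intermediate position of a RW from its endpoints. Let
$$q(a,b,M)\triangleq\max_{\mathcal L}\ \mathbf P_\pi\big(X_0\in\mathcal L(X_{-a},X_b)\big),$$
where $\mathcal L$ ranges over maps from pairs of nodes to lists of at most $M$ nodes.

**Lemma 2.** *For the uniform rule, every coalition $\mathcal C$, all integers $a,b\ge1$ and every $M>0$,*
$$\Pr(A>a,\ B>b,\ \imath\le\log M)\le3\sqrt{K\,q(a,b,M)}+\frac{|\mathcal C|+3(a+b)}N .$$

### B. Collusion on RRGs

Fix $c\ge3$. We call a sequence of $c$-regular graphs with $N\to\infty$ *typical* if the following hold.

- **(R1)** $\rho\le2\sqrt{c-1}/c+o(1)$.
- **(R2)** For each fixed $k$, only $o(\log N)$ nodes lie on cycles of length at most $k$.
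- **(R3)** For each fixed $r$ and large $N$, every ball of radius $r$ contains at most one cycle.

An RRG has these properties with probability tending to one. Property (R1) is Friedman's theorem [17]. Property (R2) holds because the expected number of cycles of each fixed length is bounded [18]. For (R3), see [11].

**Lemma 3.** *On a typical sequence, let $1\le L=o(N)$ and let $E$ be an event determined by $X_{[-L,L]}$. For large $N$ and every destination rule,*
$$\Pr(E)=O\Big(\sqrt{\max_s\mathbf P_s(E)}\Big),$$
*where the constant depends only on $c$.*

**Theorem 1.** *On a typical sequence, let $\beta=\beta_N$ satisfy*
$$\frac{c}{c-1}\,\beta\log_{c-1}N\to\mu\in[0,\infty].$$

*(a) For every destination rule, both $\bar\alpha(\beta)$ and $\alpha_{\min}(\beta)$ are at most $(e^{-\mu}+o(1))\log N$.*

*(b) For the uniform rule, $\alpha_{\min}(\beta)\ge(e^{-\mu}-o(1))\log N$.*

Thus anonymity $(1-o(1))\log N$ can be guaranteed exactly when the coalition has size $o(N/\log N)$. Shaping the destination distribution gives no first-order gain. The factor $e^{-\mu}$ is the limiting probability that a RW avoids $\mathcal C_\beta$ for one mixing time.

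For a fixed fraction of colluders, the anonymity does not grow with $N$.

**Theorem 2.** *There is a constant $\kappa_c$ such that, on a typical sequence, for every fixed $\beta\in(0,1]$ and any destination rules,*
$$\limsup_{N\to\infty}\bar\alpha(\beta)\le\log(1/\beta)+\kappa_c .$$

The reason is that an RRG is locally almost a tree, so two nearby sightings essentially reveal the path between them.

## IV. Source Anonymity under Topology Design

We now ask what other graphs can offer. RRGs have $K=O(1)$, so we focus on graphs with bounded $K$, where the time per update is $O(N)$ as well. For spread rules, such a graph has a bounded total amount of anonymity to divide among the coalition sizes.

**Theorem 3 (area law).** *For every connected $c$-regular graph and every $D$-spread rule,*
$$\int_0^1\bar\alpha(\beta)\,d\beta\le D\big(K\log(2ec)+2\big).$$

By Theorem 1, an RRG with the uniform rule spends the area $\frac{c-1}{c}\log(c-1)$ at fractions $\beta$ of order $1/\log N$. The next result shows that a constant area can be placed according to any non-increasing profile. The guarantee holds with a prescribed probability, and not only on average.

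**Theorem 4.** *There are an absolute constant $K_0$ and constants $\eta(\delta)>0$, $\delta\in(0,1)$, with the following property. Let $f:(0,1]\to[0,\infty)$ be non-increasing with $\int_0^1f\le1$. Then there are arbitrarily large 6-regular graphs with $K\le K_0$ on which the uniform rule satisfies*
$$\Pr\Big(\imath\ge\eta(\delta)\min\{f(\beta),\log N\}-1\Big)\ge1-\delta$$
*for all $\delta\in(0,1)$, all $\beta\in(0,1]$ and all coalitions with $|\mathcal C|\le\beta N$.*

Call $f$ *attainable* if there are a constant $\eta>0$ and a sequence of regular graphs and $D$-spread rules, with $c$, $K$ and $D$ bounded, such that $\liminf_N\alpha_{\min}(\beta)\ge\eta f(\beta)-1$ for every $\beta\in(0,1]$.

**Corollary 1.** *A non-increasing function $f:(0,1]\to[0,\infty)$ is attainable if and only if $\int_0^1f<\infty$.*

For example, $1/(\beta\log^2(e^2/\beta))$ is attainable, while $1/(\beta\log(e/\beta))$ is not. On RRGs of the same degree as our construction, Theorem 2 allows only $\log(1/\beta)+O(1)$.

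## V. Conclusion

We determined to first order the best anonymity that the protocol of [1] can guarantee against colluding relays on RRGs. Uniform destinations attain it, and against a small fixed fraction of colluders much more is gained by changing the graph. For spread rules on bounded-degree regular graphs with linear hitting times, integrability characterizes the attainable profiles.

We have not determined the best constant in the area law, or whether its assumptions on $D$ and $K$ can be removed. Our upper bounds use the fact that relays forward ciphertexts unchanged. They do not apply if every relay re-randomizes the ciphertext, as in universal re-encryption [21].

## Appendix

Throughout, we use the spectral bound
$$|P^t(x,y)-1/N|\le\rho^t \tag{2}$$
and the killed Green function $G_s(i,x)\triangleq\sum_{t\ge0}\mathbf P_i(X_t=x,\ t<\tau_s)$. It is symmetric in $i$ and $x$, so $\sum_iG_s(i,x)=\mathbf E_x\tau_s$.

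If $\rho<1$, let $\Gamma(x,y)\triangleq\sum_{t\ge0}(P^t(x,y)-1/N)$, a matrix of norm at most $1/(1-\rho)$. Then
$$G_s(i,x)=\Gamma(i,x)-\Gamma(i,s)-\Gamma(s,x)+\Gamma(s,s),\qquad \mathbf E_x\tau_s=N\big(\Gamma(s,s)-\Gamma(x,s)\big). \tag{3}$$
Indeed, as functions of $i$, both sides of the first identity vanish at $s$ and solve $(I-P)h=\mathbf 1_{\{x\}}$ away from $s$. Summing over $i$ gives the second identity. In particular, $K$ and $\max G_s(i,x)$ are bounded on a typical sequence.

### A. Proof of Lemma 1

A RW visits at most $a$ nodes before time $a$. Hence
$$\Pr(T_{-1}>-a)\le \frac D{N^2}\sum_{i,s}\mathbf P_i(\tau_s<a)\le \frac{Da}N .$$

Now condition on $S_{-1}=i$ and $S_0=s=\omega_0$. The event in the lemma is impossible if $s\in\omega_{[-a,-1]}$. Otherwise its probability is
$$\sum_{t\ge0}\mathbf P_i(X_t=\omega_{-a},\ t<\tau_s)\,c^{-a-b}=G_s(i,\omega_{-a})\,c^{-a-b}.$$
Multiply by $\Pr(S_{-1}=i,S_0=s)$, which is at most $D/N^2$, and sum over $i\neq s$. For the uniform rule this factor equals $1/(N(N-1))$. Both claims follow, since $\mathbf P_\pi(X_{[-a,b]}=\omega)=c^{-a-b}/N$. ∎

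### B. Proof of Lemma 2

Let $F$ be the event that $A>a$, $B>b$ and
$$T_{-1}<-a,\qquad S_{-1}\notin\mathcal C,\qquad S_1\notin X_{[-a,b]}\cup\{S_{-1}\}.$$
Given the route and $S_{-1}$, the node $S_1$ is uniform on $\mathcal V\setminus\{S_0\}$. The three displayed conditions therefore fail with total probability at most
$$\frac a{N-1}+\frac{|\mathcal C|}N+\frac{a+b+1}{N-1}\le\frac{|\mathcal C|+3(a+b)}N .$$

Let $Z$ consist of $(S_g,T_g)_{g\le-1}$, $(S_g)_{g\ge1}$, and the route at all times outside $(-a,b)$. On $F$, no observer is visited during $[-a,b]$, and no observer picked $S_0$. So on $F$ the view is a function of $Z$. At most $M$ nodes have posterior probability at least $1/M$. Hence there are lists $\mathcal L(Z)$ of size at most $M$ with
$$F\cap\{\imath\le\log M\}\subseteq\{X_0\in\mathcal L(Z)\}.$$

Fix $t>a$ and consider the following reference experiment. Run the protocol up to update $-1$, and call that time $-t$. Continue the route as a RW. Draw $(S_g)_{g\ge1}$ independently from the uniform rule.

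In the true experiment, $T_{-1}=-t$ requires $S_0$ to equal the position of the RW $t$ steps after update $-1$. Given that RW and the past, this has probability at most $1/(N-1)$. Then $S_1$ takes each value with probability at most $1/(N-1)$, in place of $1/N$. Thus, on $\{T_{-1}=-t\}$, the law of $(Z,X_0)$ is at most $N/(N-1)^2$ times its reference law.

In the reference experiment, $X_{[-a,b]}$ is a stationary RW, and $X_0$ is independent of $Z$ given $(X_{-a},X_b)$. There, $X_0\in\mathcal L(Z)$ has probability at most $q=q(a,b,M)$. Sum over $t\le\Lambda N$, and use Markov's inequality for larger $t$. Since $N\ge4$, this gives
$$\Pr(F,\ \imath\le\log M)\le2\Lambda q+K/\Lambda .$$
The infimum over $\Lambda>0$ is at most $3\sqrt{Kq}$. ∎

### C. Proof of Lemma 3

Condition on the whole sequence $(S_g)$. We first show that, for some constant $k_0$, any $k_0$ consecutive legs last more than $L$ steps with probability at least $1/2$.

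Let the first of these legs start at $x$. By (2), the expected number of visits within $L$ steps to a given node at distance at least $d$ from $x$ is at most $\rho^d/(1-\rho)+(L+1)/N$. Fix $d$ so that this is at most $1/2$ for large $N$. If one of the $k_0$ destinations is at distance at least $d$, the claim follows. Otherwise, finishing the legs within $L$ steps requires $k_0$ visits to the ball of radius $d$ around $x$. The expected number of such visits is bounded, so Markov's inequality gives the claim for large $k_0$.

By independence of the legs, $\Pr(T_{-k}>-L)\le2^{-\lfloor k/k_0\rfloor}$.

Next let $j\ge0$, and let $\omega$ be a path on $[-L,L]$ with $\omega_0=S_0$. Suppose that $T_{-j-1}\le-L<T_{-j}$ and $X_{[-L,L]}=\omega$. Then the RW started at $S_{-j-1}$ is at $\omega_{-L}$ at some time before hitting $S_{-j}$, and it follows $\omega$ from there. This has probability at most
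$$G_{S_{-j}}(S_{-j-1},\omega_{-L})\,c^{-2L}=O(1)\,\mathbf P_{S_0}(X_{[-L,L]}=\omega).$$
With $p=\max_s\mathbf P_s(E)$, summing over $\omega\in E$ and $j<k$ gives $\Pr(E)\le O(kp)+2^{-\lfloor k/k_0\rfloor}$. Take $k=\lceil p^{-1/2}\rceil$, or let $k\to\infty$ if $p=0$. ∎

### D. Proof of Theorem 1

By monotonicity in $\beta$, we may assume $0<\mu<\infty$. Let
$$\gamma\triangleq\frac{c-2}{c-1},\qquad t_*\triangleq\frac c{c-2}\log_{c-1}N,$$
so that $\beta\gamma t_*\to\mu$. For $x,y\ge0$ define
$$\psi(x,y)\triangleq\big(\min\{x,1\}+\min\{y,1\}-1\big)_+ .$$
A check of cases gives
$$\psi(x,y)=\min\{x,\,y,\,1,\,(x+y-1)_+\}=\int_0^1\mathbf 1\{x>u,\ y>1-u\}\,du. \tag{4}$$

**Lifting.** Lift the path to the $c$-regular tree, and let $d_t$ be the tree distance between its positions at times $0$ and $t$. We use the following standard facts about the RW on this tree [20]. Its speed is almost surely $(c-2)/c$. The probability $\gamma_k$ of no return within $k$ steps decreases to $\gamma$, and the expected number of visits to the start is $1/\gamma$. The number of distinct vertices visited in $t$ steps is almost surely $(\gamma+o(1))t$.

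In particular, for $L=O(\log N)$, with $\mathbf P_s$-probability $1-o(1)$,
$$(c-1)^{d_t}=N^{|t|/t_*+o(1)}\qquad\text{uniformly for }|t|\le L. \tag{5}$$

Given $d_t=r$, the node $X_t$ has law $Q_r(s,\cdot)$ under $\mathbf P_s$, where $Q_r$ averages over the $n_r$ non-backtracking paths of length $r$. Here $n_0=1$ and $n_r=c(c-1)^{r-1}$. The matrix $Q_r$ is symmetric, and its positive entries are at least $1/n_r$. For $r\ge1$,
$$n_rQ_r=(c-1)^{r/2}U_r(z)-(c-1)^{r/2-1}U_{r-2}(z),\qquad z=\frac{cP}{2\sqrt{c-1}},$$
where $U_r$ is the Chebyshev polynomial of the second kind and $U_{-1}=0$ [19]. Since $|U_r|\le(r+1)e^{r\theta}$ on $[-\cosh\theta,\cosh\theta]$, property (R1) gives
$$\|Q_r\|_{\mathbf 1^\perp}\le N^{o(1)}(c-1)^{-r/2}\qquad\text{uniformly for } r\le L. \tag{6}$$

**Part (a), Step 1: the law of $(A,B)$.** Let $\mathcal C=\mathcal C_\beta$. Fix $x,y\ge0$, and let $R$ be the number of distinct nodes in $X_{[-xt_*,yt_*]}$. We claim that $R=\gamma(x+y)t_*+o(\log N)$ in $\mathbf P_s$-probability, uniformly in $s$.

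Let $L=\lceil(x+y)t_*\rceil$. The expected number of nodes shared by the two halves is at most $\sum_{t,u\le L}P^{t+u}(s,s)=O(1)$. It therefore suffices to compare one half with its lift.

Fix $k$. Suppose that the lift is at a new vertex at time $t$, while $X_t=X_{t-m}$ for some $1\le m\le t$. By (2), this happens with $m>k$ with probability at most $\rho^k/(1-\rho)+L/N$. If $m\le k$, then $X_{[t-m,t]}$ contains a cycle of length at most $k$. By (2) and (R2), the expected number of visits to nodes on such cycles is $o(\log N)$. So the two ranges differ by $O(\rho^k\log N)+o(\log N)$ in expectation. Letting $k\to\infty$ proves the claim.

By Lemma 3, the claim also holds under $\Pr$. Since the coalition is independent of the route,
$$\Pr(A>xt_*,\ B>yt_*)=\mathbb E(1-\beta)^R\to e^{-\mu(x+y)}. \tag{7}$$
By (4) and dominated convergence, $\mathbb E\,\psi(A/t_*,B/t_*)\to e^{-\mu}$.

**Part (a), Step 2: a short list of suspects.** Fix $\epsilon,\Lambda>0$ and now put $L=\lceil\Lambda t_*\rceil$. Define
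$$\mathcal L_{r,r'}(u,w)\triangleq\{v:\ Q_r(u,v)>0,\ Q_{r'}(w,v)>0\}.$$
For all $a,b\ge0$, the list $\mathcal L_{d_{-a},d_b}(X_{-a},X_b)$ contains $X_0$. Let $a,b\le L$. Under $\mathbf P_s$, given $d_{-a}=r$ and $d_b=r'$, the expected size of this list is at most
$$n_rn_{r'}\sum_vQ_r^2(s,v)\,Q_{r'}^2(s,v)=n_rn_{r'}(Q_r^2Q_{r'}^2)(s,s)\le\frac{n_rn_{r'}}N+N^{o(1)},$$
by (6). By Markov's inequality, the size exceeds $N^\epsilon(1+n_rn_{r'}/N)$ with probability at most $N^{-\epsilon+o(1)}$. The size is also at most $\min\{n_r,n_{r'},N\}$.

Take a union bound over $a$ and $b$, and apply (4) and (5). With $\mathbf P_s$-probability $1-o(1)$, uniformly in $s$,
$$|\mathcal L_{d_{-a},d_b}(X_{-a},X_b)|\le N^{\psi(a/t_*,\,b/t_*)+2\epsilon}\qquad\text{for all }0\le a,b\le L. \tag{8}$$
By Lemma 3, the same holds under $\Pr$.

We describe $S_0$ to an observer who knows $\sigma$. One bit tells whether both (8) and $A,B\le L$ hold. If so, we give $(d_{-A},d_B)$, at cost $O(\log\log N)$, and the position of $S_0$ in the list. Otherwise we name $S_0$, at cost $\log N$. By (7), the second case has probability at most $2e^{-\mu\Lambda}+o(1)$. Therefore
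$$\limsup_{N\to\infty}\frac{\bar\alpha(\beta)}{\log N}\le e^{-\mu}+2\epsilon+2e^{-\mu\Lambda}.$$
Let $\epsilon\to0$ and $\Lambda\to\infty$. The bound on $\alpha_{\min}$ follows from (1) with $\beta'=(1-\epsilon)\beta$ and $\epsilon\to0$, because $\beta N\to\infty$.

**Part (b), Step 1: avoiding an arbitrary coalition.** Let $|\mathcal C|\le\beta N$. Put $\varphi_t(v)\triangleq\mathbf P_v(X_{[0,t]}\cap\mathcal C=\emptyset)$, and let $\bar\varphi_t$ be its average over $v$. Choose an even $m\to\infty$ with $m=o(\log N)$.

By time reversal and lifting, $\mathbf P_\pi(\tau_v=t)=\mathbf P_v(v\notin X_{[1,t]})/N\le\gamma_t/N$. Summing over $v\in\mathcal C$ and $t\le m$ gives $\bar\varphi_m\ge1-(1+o(1))\beta\gamma m$.

Diagonalize the restriction of $P$ to $\mathcal V\setminus\mathcal C$. This shows that $\bar\varphi_t$, for $t\ge1$, is the $t$-th moment of a probability measure on $[-1,1]$, where the missing mass $|\mathcal C|/N$ is placed at zero. As $m$ is even, Jensen's inequality gives $\bar\varphi_{km}\ge\bar\varphi_m^{\,k}$. Since $\bar\varphi_t$ is non-increasing, for fixed $x>0$,
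$$\bar\varphi_t\ge e^{-\mu x}-o(1)\qquad\text{if } t\sim xt_*. \tag{9}$$

For such $t$, the function $P^m\varphi_{t-m}$ is at least $\varphi_t$ and exceeds it by at most $\beta m$ on average. Its standard deviation is at most $\rho^m$. Hence
$$\mathbf E_\pi|\varphi_t(X_0)-\bar\varphi_t|\le2\beta m+\rho^m=o(1). \tag{10}$$

**Part (b), Step 2: passing to the protocol.** Fix $x,y\in(0,1]$, and put $a=\lceil xt_*\rceil$ and $b=\lceil yt_*\rceil$. Let $E$ be the event that $X_0\notin X_{[-a,-1]}$ and $X_{[-a,b]}\cap\mathcal C=\emptyset$. By Lemma 1 and (3),
$$\Pr(A>a,\ B>b)\ge\mathbf E_\pi\big[\big(\Gamma(X_0,X_0)-\Gamma(X_{-a},X_0)\big)\mathbf 1_E\big].$$
Return probabilities on $\mathcal G$ are at least those on the tree, so (2) gives $\Gamma(s,s)\ge1/\gamma-o(1)$. By Cauchy–Schwarz,
$$\mathbf E_s|\Gamma(X_{-a},s)|\le P^{2a}(s,s)^{1/2}/(1-\rho)=o(1).$$
Thus $\Pr(A>a,B>b)\ge\mathbf P_\pi(E)/\gamma-o(1)$.

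Fix $k$ and relax $E$ in two ways. Require only $X_0\notin X_{[-k,-1]}$, and allow visits to $\mathcal C$ during $(-k,0)$. By (2), this adds at most $O(\rho^k)+o(1)$ to the probability. The relaxed event has probability
$$\mathbf E_\pi\big[\varphi_{a-k}(X_{-k})\,\varphi_b(X_0)\,\mathbf 1\{X_0\notin X_{[-k,-1]}\}\big]=\bar\varphi_{a-k}\,\bar\varphi_b\,\gamma_k+o(1).$$
Here we used (10), and the fact that by (R2) the ball of radius $k$ around a uniform node is a tree with probability $1-o(1)$. Applying (9) and letting $k\to\infty$, we obtain
$$\Pr(A>a,\ B>b)\ge e^{-\mu(x+y)}-o(1). \tag{11}$$

**Part (b), Step 3: the source is hard to guess.** Fix $\epsilon>0$ with $1/\epsilon$ an integer. The set $\mathcal U=\{u:P^a(s,u)>N^{-x+\epsilon}\}$ has at most $N^{x-\epsilon}$ elements. If $(c-1)^r=N^{x+o(1)}$, then by (6),
$$Q_r(s,\mathcal U)\le|\mathcal U|/N+N^{-x/2+o(1)}|\mathcal U|^{1/2}=o(1).$$
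By (5), $\mathbf P_s(X_{-a}\in\mathcal U)=o(1)$. The same argument applies to $X_b$, with $y$ in place of $x$.

So, with $\mathbf P_\pi$-probability $1-o(1)$, the triple $(X_{-a},X_0,X_b)$ takes a value whose probability is at most $N^{-1-x-y+2\epsilon}$. Lists of size $M$ cover at most $N^2M$ triples. Hence $q(a,b,N^{x+y-1-3\epsilon})=o(1)$.

Apply Lemma 2 for all $x,y\in\{\epsilon,2\epsilon,\dots,1\}$, and round $A/t_*$ and $B/t_*$ down to this grid. Since $\imath\ge0$, with probability $1-o(1)$ we have
$$\imath/\log N\ge\psi(A/t_*,B/t_*)-6\epsilon .$$
By (4), (11) and Fatou's lemma, $\liminf\mathbb E\,\psi(A/t_*,B/t_*)\ge e^{-\mu}$. Taking expectations and letting $\epsilon\to0$ proves (b), because the sequence of coalitions was arbitrary. ∎

### E. Proof of Theorem 2

The event $\mathcal C_\beta=\emptyset$ contributes at most $(1-\beta)^N\log N=o(1)$, and we disregard it. Let $R$ be the number of distinct nodes in $X_{[-A,B]}$. The coalition is independent of the route, so each half contains more than $k$ distinct nodes with probability at most $(1-\beta)^k$. Thus $\mathbb ER\le2/\beta$, and there is $r=r(\beta)$ with $\mathbb E[R\,\mathbf 1\{R>r\}]\le1$.

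Let $L=\lfloor N^{1/4}\rfloor$ and $F=\{R\le r,\ A\le L,\ B\le L\}$. If $R\le r$ but $F$ fails, then $X_L$ or $X_{-L}$ is within distance $r$ of $X_0$. By (2) and Lemma 3, this has probability $o(1)$.

We describe $S_0$ given $\sigma$, starting with one bit for $F$. If $F$ fails, we spell out a path of length less than $R$ from $X_B$ to $S_0$, at cost $O(R)$. The expected cost of this case is $O(1)+o(1)$.

On $F$, choose a simple path from $X_{-A}$ to $X_B$ that uses only edges traversed during $[-A,B]$. It has at most $R\le r$ nodes. By (R3), at most two simple paths with at most $r$ nodes join these endpoints, so one bit identifies it.

The path starts in $X_{[-A,0]}$, ends in $X_{[0,B]}$, and each of its edges belongs to one of these halves. It therefore contains a node $v$ visited by both halves. We give the position of $v$ on the path, at cost at most $\log R+O(1)$. We then spell out a shortest path from $v$ to $S_0$, at cost $O(1+\Delta)$, where $\Delta\le r$ is its length.

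If $\Delta\ge k$, then $X_{-t}=X_u$ for some $t,u\in[k,L]$. Under $\mathbf P_s$, this has probability at most
$$\sum_{t,u=k}^LP^{t+u}(s,s)=O(\rho^{2k}+N^{-1/2}).$$
Lemma 3 gives $\mathbb E[\Delta\mathbf 1_F]\le\sum_{k\le r}O(\rho^k+N^{-1/4})=O(1)+o(1)$. Finally, $\mathbb E\log R\le\log(2/\beta)$. All the $O(1)$ terms depend only on $c$. ∎

### F. Proof of Theorem 3

Fix $\mathcal C$. An *excursion* is a path of length $\ell\ge1$ with endpoints $u,w\in\mathcal C$ and no interior node in $\mathcal C$. Its *type* is $\theta=(u,w,\ell)$. For each type that occurs, define:

- $\nu(\theta)$, the number of excursions of type $\theta$ multiplied by $c^{-\ell}/N$;
- $p_\theta(v)$, for $v\notin\mathcal C$, the fraction of these excursions that visit $v$;
- $r_\theta=\sum_{v\notin\mathcal C}p_\theta(v)$, their mean number of distinct interior nodes.

With the convention $0\log0=0$, put
$$\Phi(\mathcal C)\triangleq\sum_\theta\nu(\theta)\sum_{v\notin\mathcal C}p_\theta(v)\log\frac1{p_\theta(v)},\qquad\Psi(\mathcal C)\triangleq\sum_\theta\nu(\theta)\,r_\theta\log r_\theta .$$

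**Step 1: a code for the source.** Let $F=\{A\le-T_{-1}\}$. If $A=0$, then $\sigma$ reveals $S_0$. On $F\cap\{A\ge1\}$, time $0$ is the first visit to $S_0$ in the excursion $X_{[-A,B]}$. So the excursion and $S_0$ together determine $A$. Applying Lemma 1 to each excursion of type $\theta$ that visits $v$ gives
$$\Pr(F,\ \sigma=\theta,\ S_0=v)\le DK\,\nu(\theta)\,p_\theta(v).$$
On this event we encode $S_0$ with the distribution $p_\theta(\cdot)/r_\theta$. The code lengths are non-negative, so
$$\alpha(\mathcal C)\le\log2+\Pr(F^c)\log N+DK\big(\Phi(\mathcal C)+\Psi(\mathcal C)\big). \tag{12}$$

**Step 2: the terms $\Pr(F^c)$ and $\Psi$.** Averaged over $\mathcal C_\beta$, a RW visits at most $(1-\beta)/\beta$ distinct nodes in expectation before it meets the coalition. The event $F^c$ requires $S_0$ to be one of these nodes for the RW from $S_{-1}$. So its averaged probability is at most $D\min\{1,1/(\beta N)\}$. The second term of (12) therefore integrates to at most $D(1+\log N)(\log N)/N\le D$.

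Let $R$ denote the number of distinct interior nodes of an excursion. Types of length one contribute nothing to $\Psi$. For $\ell\ge2$, convexity bounds $r_\theta\log r_\theta$ by the mean of $R\log R$, and $R\log R\le(\ell-1)\log R$. An excursion has $\ell-1$ interior times, each of which can be placed at time $0$. Hence
$$\Psi(\mathcal C)\le\mathbf E_\pi\log\big(1+|X_{(-A,B)}|\big).$$
Jensen's inequality gives $\mathbb E\Psi(\mathcal C_\beta)\le\log(1+2(1-\beta)/\beta)\le\log(2/\beta)$, which integrates to $\log(2e)$.

**Step 3: the area under $\Phi$.** Under $\mathbf P_\pi$, let $O_v=\{t\in[0,n]:X_t=v\}$ and $O_{\mathcal C}=(O_v)_{v\in\mathcal C}$. Let $h(\beta)$ be the average of $H(O_{\mathcal C})$ over $\mathcal C=\mathcal C_\beta$. Then $h(0)=0$ and $h(1)=\log N+n\log c$. Differentiating this polynomial gives
$$h'(\beta)=\sum_v\mathbb E\,H(O_v\mid O_{\mathcal C_\beta\setminus\{v\}})\ge\mathbb E\sum_{v\notin\mathcal C_\beta}H(O_v\mid O_{\mathcal C_\beta}).$$

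All paths of length $n$ are equally likely. So, given $O_{\mathcal C}$, the excursions contained in $[0,n]$ are independent, and each is uniform within its type. The set $O_v$ reveals which of them visit $v$. The expected number of these excursions of type $\theta=(u,w,\ell)$ is $(n+1-\ell)_+\nu(\theta)$. Since the binary entropy of $p$ is at least $p\log(1/p)$,
$$H(O_v\mid O_{\mathcal C})\ge\sum_\theta(n+1-\ell)_+\,\nu(\theta)\,p_\theta(v)\log\frac1{p_\theta(v)} .$$
Sum over $v\notin\mathcal C$, average over $\mathcal C_\beta$, integrate over $\beta$ and divide by $n$. As $n\to\infty$, Fatou's lemma yields
$$\int_0^1\mathbb E\,\Phi(\mathcal C_\beta)\,d\beta\le\log c .$$
Inserting the three bounds into (12), and using $\log2\le1\le D$, proves the theorem. ∎

### G. Proof of Theorem 4 and Corollary 1

All implicit constants in this proof are absolute.

**Step 1: the graph.** Define
$$\hat f(\beta)\triangleq2\int_0^1v\,f(\beta v)\,dv=\frac2{\beta^2}\int_0^\beta u\,f(u)\,du .$$
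Then $\hat f$ is non-increasing, $\hat f\ge f$, and $\int_0^1\hat f\le2$. Since $\beta^2\hat f(\beta)$ is non-decreasing,
$$\hat f(\beta/\epsilon)\ge\epsilon^2f(\beta)\qquad\text{for }\beta\le\epsilon\le1. \tag{13}$$
For $j\ge1$ let $\beta_j\triangleq\sup\{\beta\le1:\hat f(\beta)\ge2^j\}$, with $\sup\emptyset=0$. Then $\sum_j2^j\beta_j\le2\int_0^1\hat f\le4$.

Let $\mathcal H_j$ be a cubic graph on $N_j=2^{2^j}$ nodes with $\rho\le\rho_1$, where $\rho_1<1$ is absolute. For large $j$ such graphs exist by [17]. For the finitely many other $j$, take any connected non-bipartite cubic graph.

For a large integer $J$, let $\mathcal W=\mathcal H_{J+1}$. Partition its nodes into sets $\mathcal W_1,\dots,\mathcal W_J$ of densities
$$p_j\ge(2^j\beta_j+2^{-j})/6 .$$
This is possible because the right-hand sides sum to at most $5/6$ and $N_{J+1}\ge6J$.

The nodes of $\mathcal G$ are the tuples $(w,z_1,\dots,z_J)$ with $w\in\mathcal W$ and $z_j\in\mathcal H_j$. An edge either moves $w$ along an edge of $\mathcal W$, or moves $z_j$ along an edge of $\mathcal H_j$, where $j$ is the index with $w\in\mathcal W_j$. The graph is connected and 6-regular, with $N\ge N_{J+1}$ and $\log N<3\cdot2^J$.

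**Step 2: hitting times.** For a function $\phi$ with zero sum, let $\|\phi\|_*^2$ be the least energy of a flow with divergence $\phi$. Then $\|\cdot\|_*$ is a norm. Thomson's principle and the commute time identity [20] give
$$\mathbf E_x\tau_y\le6N\,\|\mathbf 1_{\{x\}}-\mathbf 1_{\{y\}}\|_*^2 .$$
If $\phi$ is supported on one copy $\mathcal W\times\{z\}$, the spectral gap of $\mathcal W$ gives $\|\phi\|_*=O(\|\phi\|_2)$. Let $u_z$ be the uniform distribution on that copy. Then $\|\mathbf 1_{\{(w,z)\}}-u_z\|_*=O(1)$.

Suppose $z$ and $z'$ differ by one edge of $\mathcal H_j$. Move $u_z$ to the uniform distribution on $\mathcal W_j\times\{z\}$, cross the $|\mathcal W_j|$ edges to $\mathcal W_j\times\{z'\}$, and spread out to $u_{z'}$. This shows that
$$\|u_z-u_{z'}\|_*=O(|\mathcal W_j|^{-1/2})=O\big((2^J/N_{J+1})^{1/2}\big).$$
By (2), $\mathcal H_j$ has diameter $O(2^j)$, so any two values of $z$ are joined by $O(2^J)$ such moves. Since $2^{3J}=O(N_{J+1})$, the triangle inequality gives $K\le K_0$.

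**Step 3: anonymity at scale $j$.** Fix $j\le J$ with $\beta_j>0$. Let
$$m=\Big\lceil\frac{\log N_j}{\log(1/\rho_1)}\Big\rceil=\Theta(2^j),\qquad a=\Big\lceil\frac{4m}{p_j}\Big\rceil=O\big(\min\{1/\beta_j,\,4^j\}\big).$$
Under $\mathbf P_\pi$, the coordinate $w$ is a stationary lazy RW on $\mathcal W$. The coordinate $z_j$ moves exactly when $w$ stays put at a node of $\mathcal W_j$.

The number of such moves in $a$ steps has mean $ap_j/2\ge2m$. The indicators of moves at steps $t<u$ have covariance at most $\frac{p_j}4\big(\frac{1+\rho_1}2\big)^{u-t-1}$, so the variance is $O(ap_j)$. By Chebyshev's inequality, with probability $1-O(2^{-j})$ the coordinate $z_j$ moves at least $m$ times in each of $[-a,0]$ and $[0,a]$.

Condition on trajectories of all the other coordinates for which this holds. Then $z_j$ performs a stationary RW on $\mathcal H_j$ at prescribed times. By (2) and the choice of $m$, each triple of its values at times $-a,0,a$ has probability at most $4/N_j^3$. Lists of size $\sqrt{N_j}$ cover at most $N_j^{5/2}$ such triples. Hence
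$$q\big(a,a,\sqrt{N_j}\big)\le O(2^{-j})+4/\sqrt{N_j}=O(2^{-j}).$$

Let $|\mathcal C|\le\beta N$. By Lemma 1 and a union bound,
$$\Pr(A\le a\text{ or }B\le a)\le2K_0(2a+1)\beta+2a/N .$$
Also $a/N=O(4^j/N_j)=O(2^{-j})$. Lemma 2 now gives an absolute constant $\kappa\ge1$ with
$$\Pr\big(\imath\le2^{j-1}\log2\big)\le\kappa\big(2^{-j/2}+\beta/\beta_j\big). \tag{14}$$

**Step 4: choosing the scale.** Put $\epsilon=\delta/(2\kappa)<1/2$, $\eta=\epsilon^4/6$ and $\lambda=\min\{f(\beta),\log N\}$. If $\eta\lambda\le1$, the theorem holds because $\imath\ge0$.

Otherwise, $f(\beta)\le1/\beta$ implies $\beta<\eta\le\epsilon$. Choose the integer $j$ with $\epsilon^2\lambda/6<2^j\le\epsilon^2\lambda/3$. Then $2^j>\epsilon^{-2}$ and $2^j\le(\log N)/3<2^J$, so $1\le j\le J$. By (13), $\beta_j\ge\beta/\epsilon$. The right-hand side of (14) is therefore at most $2\kappa\epsilon=\delta$. Finally,
$$2^{j-1}\log2>\frac{\epsilon^2\lambda\log2}{12}\ge\eta\lambda .$$
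This proves Theorem 4.

**Corollary 1.** If $\int_0^1f<\infty$, rescale $f$ and apply Theorem 4 with $\delta=1/2$. Since $\alpha(\mathcal C)=\mathbb E\,\imath$ and $\imath\ge0$, the function $f$ is attainable.

Conversely, (1) and Markov's inequality give $\alpha_{\min}(\beta)\le2\bar\alpha(\beta/2)$. By Theorem 3, $\int_0^1\alpha_{\min}$ is bounded along any sequence with bounded $c$, $K$ and $D$. By Fatou's lemma, every attainable $f$ is integrable. ∎
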